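# Active Search in Structured Spaces at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the consistency of active search in which structures are drawn from the posterior of a learned, possibly misspecified, surrogate. The consistency theorem of Oglic, Garnett, and Gärtner (2017) needs exact posterior samples. Its sample complexity grows with the dimension and is exponential in the product $Rr$ of the parameter and feature norms. We show that the exponential factor is unavoidable for their sampler, and remove it by giving the surrogate a self-tuned floor and reweighting only the label-dependent part of the loss. For binary labels, uniform accuracy $\varepsilon$ is then reached with confidence $1-\delta$ after $O(R^2r^2\varepsilon^{-2}\ln(1/\delta))$ oracle calls, in any dimension and for any length of the Metropolis–Hastings chain. The floor costs only $O(t^{-1/2})$ in average log-loss over $t$ rounds, and it vanishes when the model is correct. Both the number of oracle calls and the amount of exploration are optimal up to constants.

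## 1 Introduction

We address the problem of discovering structures with a target property in a space that is too large to enumerate. The space is accessed through a proposal generator, and the property through an expensive oracle. In drug design, for example, molecules are cheap to propose and costly to test.

Oglic, Garnett, and Gärtner (2017) fit a conditional exponential family model to the oracle evaluations by importance weighting, and draw the next candidate from its posterior given the target property. Their main result, Theorem 2 of that paper, shows that the weighted empirical loss approximates the expected loss uniformly, even under misspecification. The number of rounds given in the proof is of order

$$\Big(\frac{\ln p_{\min}}{p_{\min}}\Big)^2\,\frac{d\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon^2},\tag{1}$$

where $d$ is the dimension and $p_{\min}$ is the smallest probability that a model can assign. With binary labels, parameters of norm at most $R$, and features of norm at most $r$, the factor $1/p_{\min}$ can equal $1+e^{2Rr}$. The guarantee is therefore weakest for the confident models that rare targets call for. It also assumes that the Markov chain is exactly stationary in every round.

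Later maximal inequalities for adaptively collected data (Bibaut et al. 2021) scale linearly rather than quadratically with the largest importance weight, which is still exponential in $Rr$. Plain Monte Carlo sampling avoids this factor, but it gives up the search. Mixing the two samplers on a fixed schedule cannot, in general, make both the estimation error and the damage to the surrogate smaller than order $t^{-1/3}$.

We obtain order $t^{-1/2}$ for both, with no dependence on $p_{\min}$, $d$, or the mixing time. The key observation is that the weights of targets have a large variance only when raising the floor of the surrogate would improve its log-loss. The floor can therefore be driven by the observed weights at almost no cost.

Section 2 describes the amended algorithm. Section 3 gives the improved consistency theorem and matching lower bounds, including a proof that no analysis of the original sampler can give this rate. Related approaches are discussed in Section 4.

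## 2 Algorithm

Let $\mathcal X$ be the space of structures and $\mathcal Y$ a set of $k+1\ge2$ labels, containing the target $y^*$ and a *background* label $y^\circ\neq y^*$. Let $\phi:\mathcal X\times\mathcal Y\to\mathcal H$ map into a separable Hilbert space, with $\|\phi\|\le r$. The parameter set $\Theta$ lies in the ball of radius $R$ about the origin and is either compact or closed and convex. The models are

$$p(y\mid x,\theta)=\exp\big(\langle\phi(x,y),\theta\rangle-A(\theta\mid x)\big),$$

where $A$ is the log-partition function. Their loss is $\ell(\theta;x,y)=-\ln p(y\mid x,\theta)$.

The proposal generator has a transition kernel $g$ that is reversible with respect to a distribution $p_0(x)$, from which we can sample. Given a structure $x$, the oracle $\mathcal O$ draws a label from $p_0(y\mid x)$, independently of the past. We write $\mathbb E_0$ for expectation under $p_0(x)p_0(y\mid x)$, and put $L(\theta)=\mathbb E_0\,\ell(\theta;x,y)$ and $L^*=\min_\Theta L$.

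---

**Algorithm 1** FLOORED-DESIGN

**Input:** parameters $\kappa\ge8$ and $\beta\ge1$, chain length $n\ge0$, number of rounds $B$
**Output:** structures $x_1,\dots,x_B$

1. $\theta_1\leftarrow0$ and $S_1\leftarrow\kappa(1+3\beta)$
2. **for** $t=1,\dots,B$ **do**
3. $\quad s_t\leftarrow4\sqrt{\beta\kappa(t+3\beta)}\,/S_t$ and $a_t(\cdot)\leftarrow\big(p(y^*\mid\cdot,\theta_t)+s_t\big)/(1+s_t)$
4. $\quad u_t\sim p_0$ and $x_t\leftarrow u_t$
5. $\quad$ **repeat** $n$ times: draw $x\sim g(x_t\to\cdot)$ and set $x_t\leftarrow x$ with probability $\min\{1,a_t(x)/a_t(x_t)\}$
6. $\quad y_t\leftarrow\mathcal O(x_t)$ and $w_t\leftarrow a_t(u_t)/a_t(x_t)$
7. $\quad v_t\leftarrow w_t\mathbf 1\{y_t\ne y^\circ\}/a_t(x_t)$ and $S_{t+1}\leftarrow S_t+\kappa-v_t$
8. $\quad\theta_{t+1}\leftarrow\arg\min_{\theta\in\Theta}\hat L_t(\theta)$, with $\hat L_t$ from Eq. (2)
9. **end for**

---

Each round begins by adding a *floor* $s_t$ to the fitted probability of the target (line 3). A Metropolis–Hastings chain is then run towards the posterior of the floored surrogate, which is proportional to $a_t(x)p_0(x)$ (lines 4–5). The weight of the candidate includes the surrogate value at the initial state (line 6). This makes the weight exact for every $n$, without a normalizing constant.

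The floor is governed by a *variance budget* $S_t$ (line 7). Every round adds $\kappa$ to the budget, and every non-background label withdraws an upper bound on its squared weight. An unexpected target thus raises the floor, while uneventful rounds lower it. Lemma A.2 shows that $0<s_t\le1$ always holds.

To update the model (line 8), put $\psi(x,y)=\phi(x,y)-\phi(x,y^\circ)$, so that

$$\ell(\theta;x,y)=\ell(\theta;x,y^\circ)-\langle\psi(x,y),\theta\rangle.$$

The first term needs no label, and we estimate it from the initial states:

$$\hat L_t(\theta)=\frac1t\sum_{i=1}^t\Big(\ell(\theta;u_i,y^\circ)-w_i\langle\psi(x_i,y_i),\theta\rangle\Big).\tag{2}$$

This objective is convex. We assume that its minimizers are chosen measurably.

We also consider a *rejection variant*, which replaces lines 5–6. With probability $a_t(u_t)$ it sends $x_t=u_t$ to the oracle and sets $w_t=1/a_t(x_t)$. Otherwise it makes no call and sets $w_t=0$. The evaluated structures are then exact posterior samples.

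## 3 Theoretical analysis

We first relate the floor to the variance of the weights, then state the consistency theorem, and finally show that it is optimal. All proofs are in Appendix A.

### 3.1 Floored probabilistic surrogate

Let $\eta(x)=1-p_0(y^\circ\mid x)$. For a score $h:\mathcal X\to(0,1)$, define its log-loss and its *overlooked mass* by

$$C(h)=-\mathbb E_0\big[\eta\ln h+(1-\eta)\ln(1-h)\big],\qquad m(h)=\mathbb E_0(\eta-h)_+.$$

Write $h_t=p(y^*\mid\cdot,\theta_t)$. The main case is that of binary labels, where $\eta$ is the true probability of the target and $C(h_t)=L(\theta_t)$.

**Proposition 1.** *Let $C(h)<\infty$, $0<s\le1$, $a=(h+s)/(1+s)$, and $V=\mathbb E_0[\eta/a]$. Then*

$$C(a)-C(h)\le s(1-V)\qquad\text{and}\qquad s(V-1)\le2m(h).$$

The quantity $V$ bounds the second moment of the weights that contribute to Eq. (2). Whenever it exceeds one, the floored surrogate is a better model than the unfloored one.

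### 3.2 Consistency

The following theorem makes no assumption on $p_0(y\mid x)$.

**Theorem 2.** *Run Algorithm 1 with any $n\ge0$, or its rejection variant. For $0<\delta<1$ and $t\ge\beta$, put*

$$\iota=\ln\frac6\delta,\qquad\rho_t=(\beta+\iota)\sqrt{\frac{\kappa}{\beta t}},\qquad\bar m_t=\frac1t\sum_{i=1}^tm(h_i).$$

*With probability at least $1-\delta$, the following hold simultaneously:*

$$\text{(i)}\quad\sup_{\theta\in\Theta}\big|L(\theta)-\hat L_t(\theta)\big|\le(9+\sqrt k)\,Rr\,\rho_t,$$

$$\text{(ii)}\quad\frac1t\sum_{i=1}^t\big(C(a_i)-C(h_i)\big)\le\frac{32\rho_t}{\kappa},$$

$$\text{(iii)}\quad\frac1t\sum_{i=1}^ts_i\le\frac{16\bar m_t+32\rho_t}{\kappa}.$$

*The three inequalities also hold in expectation, with $\iota$ replaced by $3$.*

For binary labels, take $\kappa=8$ and $\beta=\iota$. Part (i) gives uniform accuracy $\varepsilon\le Rr$, and hence $L(\theta_{t+1})\le L^*+2\varepsilon$, whenever

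$$t\ge\frac{3200\,R^2r^2\ln(6/\delta)}{\varepsilon^2}.\tag{3}$$

This replaces Eq. (1), and the algorithm needs to know neither $\varepsilon$ nor $t$. We have not optimized the constants. With more labels there is an additional factor of order $k$, whereas in Eq. (1) one always has $1/p_{\min}\ge k+1$.

Parts (ii) and (iii) bound the exploration used to reach this rate. They are easiest to read at a prescribed relative accuracy $0<\zeta\le1$. For binary labels and $t\ge3200\iota/\zeta^2$, choose $\beta=\iota$ and $\kappa=\zeta^2t/(400\iota)$. The uniform error is then at most $\zeta Rr$, while

$$\sum_{i=1}^t\big(C(a_i)-C(h_i)\big)\le\frac{1280\,\iota}{\zeta},\qquad\sum_{i=1}^ts_i\le\frac{1280\,\iota\,(5\bar m_t+\zeta)}{\zeta^2}.\tag{4}$$

In the rejection variant, the floor raises the probability of an oracle call in round $i$ by at most $s_i$. The second sum therefore measures the number of exploratory calls.

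Our first corollary strengthens the convergence in probability in Corollary 3 of Oglic, Garnett, and Gärtner (2017), and describes the limit of the sampler.

**Corollary 3.** *For fixed $\kappa$ and $\beta$, almost surely,*

$$\sup_\Theta|L-\hat L_t|\to0,\qquad L(\theta_t)\to L^*,\qquad\limsup_t s_t\le\frac{16}\kappa\limsup_t m(h_t).$$

*If $\Theta$ is compact and $L$ has a unique minimizer $\theta^*$, then $\theta_t\to\theta^*$ almost surely. If the labels are binary and $\eta=p(y^*\mid\cdot,\theta)$ for some $\theta\in\Theta$, then almost surely $s_t\to0$ and the posterior of $a_t$ converges in total variation to $p_0(x\mid y^*)$.*

The second corollary shows that the number of oracle calls decreases when targets are rare and the model is good.

**Corollary 4.** *Let the labels be binary and $\varepsilon\le1\le Rr$. Take $\kappa=8$, $\beta=\iota$, and the least $t$ satisfying Eq. (3). Then*

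$$\mathbb E\,\frac1t\sum_{i=1}^tC(a_i)\le L^*+O(\varepsilon).$$

*If $\pi=\mathbb E_0\eta$ is the frequency of targets and $\Delta=L^*-C(\eta)$ is the approximation error, the expected number of oracle calls of the rejection variant is*

$$O\Big((\pi+\Delta+\varepsilon)\,\frac{R^2r^2\,\iota}{\varepsilon^2}\Big).$$

*The hidden constants are absolute.*

**Remark 1.** The chain length does not affect Theorem 2, but it determines how close the candidates are to posterior samples. For an independent generator, the transition kernel dominates the measure $a_tp_0$, whose mass is at least $s_t/2\ge2\sqrt{\beta/(\kappa(t+3\beta))}$. By the usual minorization argument (Mengersen and Tweedie 1996), any $n\ge\frac12\sqrt{\kappa(t+3\beta)/\beta}\,\ln(1/\varepsilon)$ gives total variation distance at most $\varepsilon$. This bound is also free of $Rr$.

### 3.3 Lower bounds

All lower bounds use two structures $x_+,x_-$, binary labels, and $\mathcal H=\mathbb R$. Set

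$$\phi(x_\pm,y^*)=\pm r,\quad\phi(x_\pm,y^\circ)=\mp r,\quad p_0(x_-)=\omega,\quad\eta(x_+)=1,\quad\eta(x_-)=\alpha,$$

where only $\alpha$ is unknown. Then

$$p(y^*\mid x_\pm,\theta)=\frac1{1+e^{\mp2r\theta}},\qquad L(R)=\ln(1+e^{-2Rr})+2\omega\alpha Rr.\tag{5}$$

We first show that the sampler has to be changed.

**Proposition 5.** *Let $\omega=1/2$ and $\Theta=[-R,R]$. Consider the original process, which starts at $\theta_1=0$, samples exactly from $p(x\mid y^*,\theta_i)$, and minimizes the importance-weighted negative log-likelihood over $\Theta$. Let $t\le e^{2Rr}/2$. Every estimator of $L(R)$ from $t$ rounds has error at least $Rr/4$ with probability at least $1/8$, for some $\alpha\in\{1/2,1\}$. Moreover, for $\alpha=1$, we have $L(\theta_{t+1})-L^*\ge Rr-\ln2$ with probability at least $1/4$.*

The next result applies to all strategies.

**Proposition 6.** *Let $\omega\in\{1/2,1\}$, $0<\zeta\le1/12$, and $0<\delta<1/4$. Suppose that, for every $\alpha\in[0,1/2]$, a strategy with $t$ rounds estimates $L(R)$ within $\zeta Rr$ with probability at least $1-\delta$. Put*

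$$N(\alpha)=\frac{\alpha+3\zeta}{18\zeta^2}\ln\frac1{4\delta}.$$

*(a) For each $\alpha\le1/4$, the expected number of oracle calls at $x_-$ is at least $N(\alpha)$.*

*(b) Suppose further that $\omega=1/2$, $\Theta=[R/2,R]$, and $t\le e^{Rr}$. Let the strategy sample from floored posteriors, exactly or by rejection, with $\theta_1=0$, $\theta_i\in\Theta$ for $i\ge2$, and any floors $s_i\in[0,1]$ determined by the past. Then $\mathbb E\sum_is_i\ge N(\alpha)-2$ for each $\alpha\le1/4$. For $\alpha=0$,*

$$\mathbb E\sum_{i=1}^t\big(C(a_i)-C(h_i)\big)\ge\tfrac14N(0)-2.$$

*(c) If the floors in (b) are fixed in advance, the last inequality holds with $N(1/4)$ in place of $N(0)$.*

For $\delta\le1/8$, these bounds match ours up to absolute constants:

- Part (a) with $\alpha=1/4$ matches Eq. (3).
- Part (a) with $\omega=1$ and $\alpha=\pi$ matches Corollary 4 when $\pi\ge\Delta+\varepsilon$.
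- Part (b) matches both bounds in Eq. (4), apart from the additive constant, because $\bar m_t\le\alpha/2+1/t$ on these instances.

By part (c), a fixed schedule pays a total log-loss of order $\zeta^{-2}$ instead of $\zeta^{-1}$. In the worst case, the larger of its relative error and its average cost is therefore at least of order $t^{-1/3}$.

## 4 Discussion

The setting, the posterior sampler, and the martingale approach to consistency are due to Oglic, Garnett, and Gärtner (2017). Their proof builds on importance weighted active learning (Beygelzimer, Dasgupta, and Langford 2009), whose query protocol our rejection variant follows. The method was later applied to lead discovery (Oglic et al. 2018). Bibaut et al. (2021) analyze weighted risk minimization for general function classes, assuming a deterministic bound on the weights. Proposition 5 shows that no improvement of such inequalities can remove $1/p_{\min}$ for the original sampler. The underlying failure, in which a model never revisits a region it has dismissed, is familiar from one-sided feedback (Jiang, Jiang, and Pacchiano 2020).

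The floor is a defensive mixture (Hesterberg 1995). Adaptive samplers with prescribed mixture weights have been analyzed asymptotically by Delyon and Portier (2021) and by Gauchy, Feau, and Garnier (2021). The closest work in aim is that of Li, Zrnic, and Candès (2025), who tune an interpolation between active and uniform sampling so that the variance is no worse than under either. Their guarantee is asymptotic and assumes that the best interpolation is consistently estimated. Theorem 2 is a finite-sample, uniform statement without such an assumption, and it also bounds the exploration optimally. Variance constraints combined with a decaying minimum probability appear in contextual bandits (Dudík et al. 2011) and agnostic active learning (Huang et al. 2015). Those constraints can be evaluated from unlabeled data and the past, whereas ours involves the unknown function $\eta$.

Several other ingredients are known. The weight in line 6 is the one used to combine importance sampling with invariant Markov kernels (MacEachern, Clyde, and Liu 1999; Neal 2001). Eq. (2) is an augmented inverse probability estimator (Robins, Rotnitzky, and Zhao 1994), and the same convex decomposition is used in learning from positive and unlabeled data (du Plessis, Niu, and Sugiyama 2015). Proposition 1 is a form of the gradient inequality for mixture likelihoods (Lindsay 1983), and the budget resembles a virtual queue (Neely 2010). Our contribution is the budget rule and the proof that it makes the rate and the exploration optimal at the same time.

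Two limitations remain. Under misspecification the floor need not vanish, and Proposition 6 shows that this is necessary for the Monte Carlo rate. With several non-target labels, all labels other than $y^\circ$ count towards the overlooked mass, so non-target labels should be merged if only the target is of interest.

## A Proofs

Let $\mathcal D_t$ be the $\sigma$-algebra generated by the first $t$ rounds. Then $\theta_t$, $S_t$, $s_t$, and $a_t$ are $\mathcal D_{t-1}$-measurable. We write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli distributions, and put

$$M_t=\kappa(t+3\beta),\qquad c_t=4\sqrt{\beta M_t},\qquad V_t=\mathbb E_0[\eta/a_t].$$

Thus $s_t=c_t/S_t$ and $S_t=M_t-\sum_{i<t}v_i$.

**Proof of Proposition 1.** We have $h/a=1+s-s/a$ and $(1-h)/(1-a)=1+s$. Using $\ln z\le z-1$,

$$C(a)-C(h)=\mathbb E_0\Big[\eta\ln\frac ha+(1-\eta)\ln(1+s)\Big]\le\mathbb E_0\Big[\eta\Big(s-\frac sa\Big)+(1-\eta)s\Big]=s(1-V).$$

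Since $0<s/a\le1+s\le2$ and $a\ge h$, we also have $s(V-1)=\mathbb E_0[(s/a)(\eta-a)]\le2m(h)$. □

**Lemma A.1.** *In a round with $S_t>0$, both versions of the algorithm satisfy $0\le w_t\le1/a_t(x_t)$ and*

$$\mathbb E[w_tf(x_t,y_t)\mid\mathcal D_{t-1}]=\mathbb E_0f$$

*for every bounded measurable $f$ with values in $\mathbb R$ or $\mathcal H$. In particular, $\mathbb E[v_t\mid\mathcal D_{t-1}]=V_t$ and $w_t^2\mathbf 1\{y_t\ne y^\circ\}\le v_t$.*

*Proof.* The bound on $w_t$ follows from $a_t\le1$. Let $\bar f(x)=\sum_yp_0(y\mid x)f(x,y)$. In the rejection variant, the conditional expectation is $\int a_t\,(\bar f/a_t)\,dp_0=\mathbb E_0f$.

For the chain, let $K$ be its $n$-step kernel. As $g$ is reversible with respect to $p_0$, the kernel $K$ leaves the measure $a_t\,dp_0$ invariant. The conditional expectation is therefore

$$\iint p_0(du)\,a_t(u)\,K(u,dx)\,\frac{\bar f(x)}{a_t(x)}=\int p_0(dx)\,a_t(x)\,\frac{\bar f(x)}{a_t(x)}=\mathbb E_0f.\qquad\square$$

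**Lemma A.2.** *On every sample path and for all $t$,*

$$\max\{c_t,4\kappa\}\le S_t\le M_t.\tag{6}$$

*Moreover, $0<s_t\le1$, $w_t\le2/s_t$, $v_t\le4/s_t^2$, and $\frac34S_t+\kappa\le S_{t+1}\le\frac54S_t$.*

*Proof.* We have $S_1=M_1\ge\max\{16\beta,4\kappa\}$, which gives Eq. (6) for $t=1$.

Assume Eq. (6) at time $t$. Then $0<s_t\le1$, so $a_t\ge s_t/2$ and $w_t\le2/s_t$. It follows that

$$v_t\le\frac4{s_t^2}=\frac{S_t^2}{4\beta M_t}\le\frac{S_t}4.$$

Hence $4\kappa\le\frac34S_t+\kappa\le S_{t+1}\le S_t+\kappa\le\min\{\frac54S_t,M_{t+1}\}$.

It remains to show $S_{t+1}\ge c_{t+1}$. The map $z\mapsto z-z^2/(4\beta M_t)$ is increasing on $[0,M_t]$ and takes the value $c_t-4$ at $c_t$. Thus $S_{t+1}\ge c_t-4+\kappa$. By concavity of the square root,

$$c_{t+1}-c_t\le\frac{\kappa c_t}{2M_t}\le\frac\kappa2\le\kappa-4,\tag{7}$$

which completes the induction. □

The next lemma says that the floor can be large in total only if large withdrawals occur while it is large.

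**Lemma A.3.** *On every sample path and for all $t$,*

$$\frac\kappa2\sum_{i=1}^ts_i\le\frac43\sum_{i=1}^ts_iv_i+8\sqrt{\beta\kappa t}.$$

*Proof.* Let $\Phi_i=c_i\ln(M_i/S_i)$. Then $\Phi_1=0$, $\Phi_i\ge0$, and

$$\Phi_{i+1}-\Phi_i=c_i\ln\frac{M_{i+1}}{M_i}+c_i\ln\frac{S_i}{S_{i+1}}+(c_{i+1}-c_i)\ln\frac{M_{i+1}}{S_{i+1}}.$$

The first term is at most $\kappa c_i/M_i\le4\sqrt{\beta\kappa/i}$. By Lemma A.2, the second is at most

$$c_i\,\frac{v_i-\kappa}{S_{i+1}}\le\frac43s_iv_i-\frac45\kappa s_i.$$

For the third, note that

$$1\le\frac{M_{i+1}}{S_{i+1}}\le\frac{M_i+\kappa}{\frac34S_i+\kappa}\le\frac{4M_i}{3S_i}.$$

By Eq. (7) and $\ln z\le z/e$, the third term is at most $\frac2{3e}\kappa s_i\le\frac14\kappa s_i$. Altogether,

$$\Phi_{i+1}-\Phi_i\le4\sqrt{\beta\kappa/i}+\tfrac43s_iv_i-\tfrac12\kappa s_i.$$

Sum over $i\le t$, and use $\Phi_{t+1}\ge\Phi_1$ and $\sum_{i\le t}i^{-1/2}\le2\sqrt t$. □

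We use three standard concentration tools.

**Lemma A.4.** *Let $\xi_1,\dots,\xi_t\in[0,c]$ be adapted, with conditional means $\bar\xi_i$, and let $\iota>0$. Each of the following holds with probability at least $1-e^{-\iota}$:*

$$\sum_i\bar\xi_i\le2\sum_i\xi_i+2c\iota,\qquad\qquad\sum_i\xi_i\le\frac32\sum_i\bar\xi_i+2c\iota.$$

*Proof.* By convexity, the conditional mean of $e^{\lambda\xi_i/c}$ is at most $\exp((e^\lambda-1)\bar\xi_i/c)$ for every real $\lambda$. Markov's inequality for the resulting supermartingale gives $\lambda\sum\xi_i\le(e^\lambda-1)\sum\bar\xi_i+c\iota$ with probability at least $1-e^{-\iota}$. Take $\lambda=-1$ and $\lambda=1/2$. □

**Proposition A.5** (Pinelis 1994, Theorem 3.4, in Bernstein form). *Let $d_1,\dots,d_t$ be martingale differences in a separable Hilbert space. Suppose that, almost surely, $\|d_i\|\le c$ and $\sum_i\mathbb E[\|d_i\|^2\mid\mathcal D_{i-1}]\le\sigma^2$. Then, with probability at least $1-2e^{-\iota}$,*

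$$\Big\|\sum_id_i\Big\|\le\sigma\sqrt{2\iota}+\tfrac23c\iota.$$

**Proposition A.6** (Maurer 2016). *Let $F:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz in the Euclidean norm and let $Z\subset(\mathbb R^k)^t$ be bounded. For independent uniform signs $\epsilon_i$ and $\epsilon_{ij}$,*

$$\mathbb E\sup_{z\in Z}\sum_i\epsilon_iF(z_i)\le\sqrt2\,\mathbb E\sup_{z\in Z}\sum_{i,j}\epsilon_{ij}z_{ij}.$$

**Proof of Theorem 2.** Put $W=\sqrt{M_t/\beta}$. Since $t\ge\beta$, we have $4\le W\le2\sqrt{\kappa t/\beta}$, and so $W(\beta+\iota)\le2t\rho_t$. For $i\le t$, Lemma A.2 gives $1/s_i\le M_i/c_i\le W/4$. Consequently,

$$w_i\le W/2,\qquad v_i\le W^2/4,\qquad s_iv_i\le W.$$

*Step 1: the total variance.* On every path, $\sum_{i\le t}v_i=M_{t+1}-S_{t+1}\le M_t=\beta W^2$. By Lemmas A.1 and A.4, with probability at least $1-e^{-\iota}$,

$$\sum_{i\le t}V_i\le\Gamma:=W^2(2\beta+\iota/2).\tag{8}$$

*Step 2: the weighted term.* Let $\mu=\mathbb E_0\psi$ and

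$$d_i=\big(w_i\psi(x_i,y_i)-\mu\big)\,\mathbf 1\{V_1+\dots+V_i\le\Gamma\}.$$

The indicator is $\mathcal D_{i-1}$-measurable, so these are martingale differences by Lemma A.1. As $\|\psi(x,y)\|\le2r\,\mathbf 1\{y\ne y^\circ\}$, the same lemma gives

$$\|d_i\|\le2r(W/2+1)\le\tfrac32rW,\qquad\sum_{i\le t}\mathbb E[\|d_i\|^2\mid\mathcal D_{i-1}]\le4r^2\Gamma.$$

By Proposition A.5, with probability at least $1-2e^{-\iota}$,

$$\Big\|\sum_{i\le t}d_i\Big\|\le rW\big(2\sqrt{4\beta\iota+\iota^2}+\iota\big)\le rW(4\beta+3\iota)\le8rt\rho_t.$$

When Eq. (8) also holds, all the indicators equal one, and therefore

$$\sup_{\theta\in\Theta}\Big|\Big\langle\frac1t\sum_{i\le t}w_i\psi(x_i,y_i)-\mu,\ \theta\Big\rangle\Big|\le8Rr\rho_t.\tag{9}$$

*Step 3: the unlabeled term.* The $u_i$ are i.i.d. with law $p_0$. Let

$$f_\theta(x)=\ell(\theta;x,y^\circ)-\ln(k+1)=\ln\Big(\frac1{k+1}\sum_ye^{\langle\psi(x,y),\theta\rangle}\Big).$$

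Then $|f_\theta|\le2Rr$, and $f_\theta(x)$ is a $1$-Lipschitz function of the vector $(\langle\psi(x,y),\theta\rangle)_{y\ne y^\circ}$. By Proposition A.6,

$$\mathbb E\sup_\theta\sum_i\epsilon_if_\theta(u_i)\le\sqrt2R\;\mathbb E\Big\|\sum_{i}\sum_{y\ne y^\circ}\epsilon_{iy}\psi(u_i,y)\Big\|\le2\sqrt2\,Rr\sqrt{kt}.$$

Apply symmetrization and McDiarmid's inequality, with differences $4Rr/t$, to each of the two one-sided suprema. With probability at least $1-2e^{-\iota}$,

$$\sup_\theta\Big|\frac1t\sum_{i\le t}f_\theta(u_i)-\mathbb E_0f_\theta\Big|\le\frac{Rr\,(4\sqrt{2k}+2\sqrt{2\iota})}{\sqrt t}\le(\sqrt k+1)Rr\rho_t.\tag{10}$$

The last inequality uses $\rho_t\ge2\sqrt{\kappa\iota/t}\ge4\sqrt{2\iota/t}$ and $\iota\ge1$. Since $L(\theta)=\mathbb E_0\,\ell(\theta;x,y^\circ)-\langle\mu,\theta\rangle$, Eqs. (9) and (10) give (i).

*Step 4: the floor.* By Lemma A.4, with probability at least $1-e^{-\iota}$,

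$$\sum_{i\le t}s_iv_i\le\frac32\sum_{i\le t}s_iV_i+2W\iota.$$

Insert this into Lemma A.3 and divide by $2t$. With $\bar s=\frac1t\sum_{i\le t}s_i$, we obtain

$$\frac\kappa4\bar s\le\frac1t\sum_{i\le t}s_iV_i+\frac{4W\iota}{3t}+4\sqrt{\frac{\beta\kappa}t}\le\frac1t\sum_{i\le t}s_iV_i+4\rho_t.$$

Put $G=\frac1t\sum_{i\le t}s_i(1-V_i)$. As $\kappa/4-1\ge\kappa/8$,

$$G+\frac\kappa8\bar s\le4\rho_t.\tag{11}$$

Since $G\le\bar s$, Eq. (11) implies $G\le4\rho_t/(1+\kappa/8)\le32\rho_t/\kappa$. The first inequality of Proposition 1 now gives (ii). Its second inequality gives $G\ge-2\bar m_t$, and substituting this into Eq. (11) gives (iii).

The failure probabilities sum to $6e^{-\iota}=\delta$.

Finally, for fixed $\kappa$ and $\beta$, the bounds hold for every $\delta$ and are affine in $\iota$. If a random variable $X$ satisfies $P(X>b_0+b_1\iota)\le6e^{-\iota}$ for all $\iota>\ln6$, with $b_1>0$, then integrating the tail gives $\mathbb EX\le b_0+b_1(\ln6+1)\le b_0+3b_1$. Apply this to the left sides of (i) and (ii), and to $\bar s-16\bar m_t/\kappa$. □

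**Proof of Corollary 3.** Theorem 2(i) with $\delta=t^{-2}$ and the Borel–Cantelli lemma give $\sup_\Theta|L-\hat L_t|\to0$ almost surely. Since $L(\theta_{t+1})-L^*\le2\sup_\Theta|L-\hat L_t|$, we get $L(\theta_t)\to L^*$. By continuity, every limit point of $(\theta_t)$ minimizes $L$. Under compactness and uniqueness, this gives $\theta_t\to\theta^*$.

For the floor, fix a rational $\sigma>0$. The variables $v_i\mathbf 1\{s_i\ge\sigma\}$ lie in $[0,4/\sigma^2]$. Apply Lemma A.4 with $\iota=3\ln t$, a union bound over $j$, and the Borel–Cantelli lemma. Almost surely, for all large $t$ and all $0\le j<t$,

$$\sum_{j<i<t}v_i\mathbf 1\{s_i\ge\sigma\}\le\frac32\sum_{j<i<t}V_i\mathbf 1\{s_i\ge\sigma\}+\frac{24\ln t}{\sigma^2}.$$

Take a path on which this holds for every rational $\sigma>0$, and choose $\sigma>\frac8\kappa\limsup_tm(h_t)$. For large $i$ with $s_i\ge\sigma$, Proposition 1 gives $V_i\le1+\kappa/4$, and so $\kappa-\frac32V_i\ge1$.

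For large $t$, let $j$ be the last index in $[\lceil t/2\rceil,t-1]$ with $s_j<\sigma$, or let $j=\lceil t/2\rceil$ if there is none. Then $s_i\ge\sigma$ for $j<i<t$, and hence

$$S_t\ge S_{j+1}+(t-j-1)-24\sigma^{-2}\ln t.$$

In the first case, $S_{j+1}\ge\frac34c_j/\sigma\ge\frac3{4\sqrt2}\,c_t/\sigma$. In the second case, $t-j-1\ge t/2-2$. Since $c_t$ has order $\sqrt t$ and $\frac3{4\sqrt2}>\frac12$, both cases give $S_t\ge c_t/(2\sigma)$ for large $t$. Thus $\limsup_ts_t\le2\sigma$, and taking the infimum over $\sigma$ proves the bound on the floor.

If the labels are binary and the model contains $\eta$, then $L(\theta_t)-L^*=\mathbb E_0\,\mathrm{kl}(\eta,h_t)$. Pinsker's inequality gives $\mathbb E_0|\eta-h_t|\to0$, so $m(h_t)\to0$ and $s_t\to0$. As $|a_t-h_t|\le s_t$, we obtain $\mathbb E_0|a_t-\eta|\to0$. Because $\mathbb E_0\eta>0$, the normalized measures converge in total variation. □

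**Proof of Corollary 4.** For $i-1\ge\beta$, the expectation form of Theorem 2(i) gives

$$\mathbb EL(\theta_i)-L^*=O\big(Rr\sqrt{\beta/i}\big).$$

The same bound holds for the remaining $i$, since then $i<2\beta$ and $L(\theta_i)-L^*\le4Rr$. Average over $i\le t$, use $C(h_i)=L(\theta_i)$, and add the expectation form of Theorem 2(ii). This yields

$$\mathbb E\,\frac1t\sum_{i\le t}C(a_i)\le L^*+O\big((Rr+1)\sqrt{\beta/t}\big)=L^*+O(\varepsilon).$$

The Kullback–Leibler divergence dominates the squared Hellinger distance, so

$$a_i\le2\eta+2(\sqrt{a_i}-\sqrt\eta)^2\le2\eta+2\,\mathrm{kl}(\eta,a_i).$$

The conditional probability of an oracle call in round $i$ is thus $\mathbb E_0a_i\le2\pi+2(C(a_i)-C(\eta))$. The expected number of calls is at most $2t(\pi+\Delta+O(\varepsilon))$. □

**Proof of Proposition 5.** Let $E$ be the event that all $t$ queries are at $x_+$. The first query is at $x_+$ with probability $1/2$. As long as only $x_+$ has been queried, the weighted loss is strictly decreasing in $\theta$, so its minimizer is $R$. By Eq. (5), the next query is then at $x_-$ with probability $1/(1+e^{2Rr})$. Hence

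$$P(E)\ge\tfrac12\big(1-te^{-2Rr}\big)\ge\tfrac14.$$

Neither $P(E)$ nor the data observed on $E$ depend on $\alpha$. The values of $L(R)$ for $\alpha=1/2$ and $\alpha=1$ differ by $Rr/2$. For one of them, the estimator therefore has error at least $Rr/4$ with conditional probability at least $1/2$ given $E$.

For $\alpha=1$, on $E$ we have $L(\theta_{t+1})=L(R)\ge Rr$, whereas $L^*\le L(0)=\ln2$. □

**Proof of Proposition 6.** (a) Put $\alpha'=\alpha+3\zeta\le1/2$, and let $P$ and $P'$ be the laws of the run under $\alpha$ and $\alpha'$. By Eq. (5), the two values of $L(R)$ differ by at least $3\zeta Rr$. The estimator thus yields an event $E$ with $P(E)\le\delta$ and $P'(E^c)\le\delta$.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári 2020, Theorem 14.2). It follows that $\mathrm{KL}(P,P')\ge\ln\frac1{4\delta}$.

Let $\nu$ be the expected number of calls at $x_-$ under $P$. By the chain rule for the divergence,

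$$\mathrm{KL}(P,P')=\nu\,\mathrm{kl}(\alpha,\alpha')\le\nu\,\frac{(\alpha'-\alpha)^2}{\alpha'(1-\alpha')}\le\frac{18\zeta^2\nu}{\alpha+3\zeta}.$$

Hence $\nu\ge N(\alpha)$.

(b) For $i\ge2$ we have $\theta_i\ge R/2$, so $\tau_i:=h_i(x_-)=1-h_i(x_+)\le e^{-Rr}\le1/t$. The conditional probability of a call at $x_-$ is $(\tau_i+s_i)/(1+2s_i)$ under exact sampling and $a_i(x_-)/2$ under rejection. Both are at most $1/t+s_i$. Allowing one call in the first round, part (a) gives

$$\mathbb E\sum_{i=2}^ts_i\ge N(\alpha)-2.\tag{12}$$

For $\alpha=0$,

$$C(a_i)-C(h_i)=\frac12\ln\frac{h_i(x_+)}{a_i(x_+)}+\frac12\ln(1+s_i)\ge\frac12\ln h_i(x_+)+\frac{s_i}4.$$

Here $\ln h_1(x_+)=-\ln2$, and $\ln h_i(x_+)\ge-e^{-Rr}\ge-1/t$ for $i\ge2$. Therefore

$$\sum_{i=1}^t\big(C(a_i)-C(h_i)\big)\ge\frac14\sum_{i=2}^ts_i-1.\tag{13}$$

Combining Eq. (13) with Eq. (12) at $\alpha=0$ proves (b).

(c) A fixed schedule does not depend on $\alpha$. We may therefore apply Eq. (12) at $\alpha=1/4$ and Eq. (13) at $\alpha=0$. □
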